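# LIFT: a List-Decoded Fused Tree for Heterogeneous Treatment Effects under Arbitrary Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that an observational study can remove the covariate dimension from the sample size required of a randomized trial, even when its confounding bias is large and unstructured. The treatment effect is a regular tree with $J$ leaves. Each split has complexity $d$, where $d\asymp\log p$ for axis-aligned splits and $d=p$ for oblique splits, so $N$ unconfounded units give a squared error of about $\epsilon_N=\min(1,Jd/N)$. The bias is any bounded function, chosen by an adversary who knows the tree. The leaf effects are then perturbed by independent noise of size $\gamma$. For log-concave covariates with a Gaussian component, we prove that the optimal error from $n$ trial units and $m$ observational units is

$$\frac Jn+\min\Big\{\epsilon_n,\ \frac{\sqrt{\epsilon_n\epsilon_m}}{\gamma}\Big\},$$

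up to powers of $\log n$. The lower bound for axis-aligned splits assumes $J\gtrsim\log n$. Thus the partition is learned at the geometric mean of the two unconfounded rates, and with enough observational data the trial pays only for the leaf values. The rate is attained by a new estimator, the List-decoded Fused Tree (LIFT).

## 1 Introduction

Estimating a heterogeneous treatment effect (HTE) involves two tasks: finding the subgroups across which the effect changes, and measuring the effect in each. A randomized trial is often large enough for the second task and far too small for the first, whose cost grows with the number of covariates. Observational studies have the required size, but unmeasured confounding biases them by an unknown function of the covariates.

Existing data fusion methods use such studies in three main ways. The first is to model the bias, parametrically (Kallus et al., 2018; Yang et al., 2020) or through a shared representation (Hatt et al., 2022). The second is to shrink towards the observational estimate, which pays off when the bias is small (Green and Strawderman, 1991; Rosenman et al., 2023). The third is to use observational predictions to lower the variance of a trial-based analysis (e.g., Jung and Yang, 2026). Minimax theory suggests that little more is possible. For the average effect, the trial alone is rate optimal once the bias exceeds its standard error (Chen et al., 2021). For a smooth regression function, the rate improves only if the bias is close to a polynomial (Cai and Pu, 2024).

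The Fused and Accurate Shrinkage Tree (FAST) of Gu et al. (2023) has a further aim. It uses the observational data to choose the partition, with no model for the bias. However, its guaranteed relative gain in a node with $n_j$ trial units and maximal bias $b_{\max}$ is of order $1/(1+n_jb_{\max}^2)$. This vanishes in large nodes when the bias is of constant order. The question behind FAST therefore remains: *can heavily confounded data still tell us where to split?*

This paper answers the question and determines the size of the gain. The contributions are as follows. (i) We construct an estimator whose error is $O(J\log n/n)$, free of the dimension, once the observational sample is large enough. This holds for every bounded bias function, on average over a small perturbation of the leaf effects. (ii) We bound its error for all sample sizes and obtain the geometric-mean rate above. (iii) We prove a lower bound that matches in $J,d,n,m$ and $\gamma$ up to logarithms. To our knowledge, no earlier fusion result improves the dependence on the dimension when the bias is both large and unstructured.

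Several ideas are borrowed. The closest precedent is Yu and Phillips (2018), who locate a scalar threshold under endogeneity by assuming that the bias is smooth. Ćevid et al. (2020) separate a sparse linear signal from dense linear confounding. Excluding exact cancellation is the faithfulness principle (Spirtes et al., 2000), and we quantify it by smoothed analysis (Spielman and Teng, 2004; Kalai et al., 2009). Drawing a short list from untrusted data and selecting from it with trusted data follows Charikar et al. (2017). Our test functions are localized ridgelets (Candès, 1999), and we count them by a Bessel-type argument, as in Kushilevitz and Mansour (1993).

## 2 Background and motivation

### 2.1 Notations

Let $X\in\mathbb R^p$ be the covariates, $D$ the binary treatment, $Y$ the outcome, and $\tau(x)=\mathbb E(Y(1)-Y(0)\mid X=x)$ the HTE. The trial ($S=1$) has $n\ge2$ units indexed by $\mathcal R$. The observational study ($S=0$) has $m\ge1$ units indexed by $\mathcal O$. As in Gu et al. (2023), we work with the transformed outcome

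$$\widetilde Y=\frac{YD}{e(X,S)}-\frac{Y(1-D)}{1-e(X,S)},\qquad e(X,S)=\mathbb P(D=1\mid X,S).$$

**Assumption 1.** *The two samples are independent, each is i.i.d., $|\widetilde Y|\le1$, and $\mathbb E(\widetilde Y\mid X,S=1)=\tau(X)$.*

The last identity follows from randomization, overlap and transportability. In the observational study we write

$$g(x)=\mathbb E(\widetilde Y\mid X=x,S=0)=\tau(x)+b(x),$$

which defines the bias $b$. The covariate law is $P$ in the observational study and $P_1$ in the trial. The loss is $\|\hat\tau-\tau\|^2=\int(\hat\tau-\tau)^2dP_1$. We write $|\cdot|$ for the Euclidean norm and for cardinality, $\Phi$ for the standard normal distribution function, and $\nabla z$ for the slope of an affine function $z$.

### 2.2 Tree-based effects and the smoothed risk

We consider trees whose splits are half-spaces $\{w^\top x>t\}$, where $w$ has at most $s$ nonzero entries. The case $s=1$ gives ordinary trees and $s=p$ gives oblique trees. Put

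$$d=s\log(ep/s),\qquad \epsilon_N=\min(1,Jd/N).$$

For $\alpha\in(0,1/2]$, a tree is *$\alpha$-regular* if each child receives at least a fraction $\alpha$ of the $P$-mass of its parent. This is the population form of a condition in Wager and Athey (2018).

If $b=-\tau$, the function $g$ says nothing about $\tau$, so a worst-case analysis can show no gain. Such cancellation has to be very precise, and the following criterion measures how much it matters.

An adversary chooses the covariate laws, an $\alpha$-regular tree with at most $J$ leaves $Q_j$, values $a_j\in[-1/4,1/4]$, and **any** measurable $b$ with $|b|\le1/2$. Then independent $\delta_j\sim\mathrm{Uniform}[-\gamma,\gamma]$ are drawn, with $\gamma\le1/8$, and

$$\tau(x)=\sum_j(a_j+\delta_j)\,\mathrm I\{x\in Q_j\}.\tag{1}$$

For each $\delta$, the adversary may use any outcome laws that satisfy Assumption 1 and have $g=\tau+b$. The *smoothed risk* $\mathcal E_\gamma(\hat\tau)$ is the supremum of $\mathbb E\|\hat\tau-\tau\|^2$ over all these choices. The expectation covers $\delta$ and both samples. The case $\gamma=0$ is the usual maximal risk.

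**Comment** The bias may exceed the effect. It may depend on all $p$ covariates, jump across the true splits, and jump across any number of false ones. Adding $\delta_j$ to $Y(1)$ for every unit in $Q_j$, with treatment assignment held fixed, changes $\tau$ as in (1) and leaves $b$ unchanged.

### 2.3 List decoding

Suppose for illustration that the covariates are independent random signs and $\tau(x)=ax_1$. By Bessel's inequality, at most $\eta^{-2}$ of the coefficients $\mathbb E\{g(X)X_k\}$ exceed $\eta$ in absolute value, whatever $b$ is. The first coefficient equals $a+\mathbb E\{b(X)X_1\}$. It is among the large ones unless $a$ lies in one interval of length $2\eta$. The observational study cannot say which of the listed variables is causal. It nevertheless reduces the trial's task from a choice among $p$ variables to a choice among $\eta^{-2}$.

Three obstacles arise for trees. Different half-spaces are strongly correlated, so exponentially many of them can have a large impurity decrease. Each split must be located accurately. Finally, each split must be examined inside a cell that is itself known only approximately.

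## 3 Methodology

LIFT uses the observational study to attach a short list of splits to every possible cell. The trial then selects a tree, and pays a lower penalty for listed splits. The estimator depends on $s$ and $\alpha$, but not on $J$, $\gamma$, $b$ or the covariate laws. Set

$$\ell=64\log n,\qquad L=\lceil\alpha^{-1}\log n\rceil,\qquad \zeta=d\ell^3/m.$$

Let $\mathcal A$ be a minimal $n^{-4}$-net, in the Euclidean norm of the coefficients, of the affine functions with $s$-sparse slope and coefficient norm at most $n^4$. Let $\mathcal H$ consist of the splits $\{w^\top x>t\}$ in which $w$ is the normalized slope of a nonconstant member of $\mathcal A$ and $t\in n^{-3}\mathbb Z\cap[-2\ell,2\ell]$. A volume bound shows that $\log|\mathcal A|$ and $\log|\mathcal H|$ are $O(d\ell)$. A *candidate cell* is an intersection of at most $L$ members of $\mathcal H$ or their complements.

### 3.1 Local probes for jumps

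A *probe* is a function

$$T(x)=\psi(z_0(x))\prod_{i=1}^k\Phi(z_i(x)),\qquad \psi(t)=\sin(\ell t)\,e^{-\ell t^2/2},\tag{2}$$

with $0\le k\le L$, $z_0,\dots,z_k\in\mathcal A$ and $\nabla z_0\ne0$. The first factor oscillates in a thin slab around $\{z_0=0\}$ and responds to a jump across that hyperplane. The *gates* $z_1,\dots,z_k$ confine the probe to a cell. Compute

$$\widehat T=\frac1m\sum_{i\in\mathcal O}\widetilde Y_iT(X_i),\qquad \widehat V=\frac1m\sum_{i\in\mathcal O}T(X_i)^2.$$

The probe is *flagged* if $|\widehat T|\ge(\widehat V\zeta)^{1/2}+\zeta+n^{-3}$.

### 3.2 Short lists for segmentation

For a candidate cell $Q$, let $\mathcal O_Q$ index the observational units in $Q$. We measure the spread of a slope $\beta$ on $Q$ by

$$\widehat N_Q(\beta)=\min_t\frac1{|\mathcal O_Q|}\sum_{i\in\mathcal O_Q}|\beta^\top X_i-t|.$$

Go through, in a fixed order, the flagged probes whose gates all satisfy $\widehat N_Q(\nabla z_i)\le\ell^3$. Keep such a probe if its slope $\beta=\nabla z_0$ satisfies

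$$\min_{t\in\mathbb R}\widehat N_Q(\beta-t\beta')>\ell^4\tag{3}$$

for the slope $\beta'$ of every probe kept earlier. The *list* $\mathcal H(Q)$ consists of the splits in $\mathcal H$ whose direction is the normalized slope of a kept probe. It is empty if $\mathcal O_Q$ is empty or $Q$ is not a candidate cell.

### 3.3 Fusion with the trial

Consider all finite trees $f$ with splits in $\mathcal H$ and leaf values in $n^{-1}\mathbb Z\cap[-1,1]$. For an internal node $v$ with cell $Q$, let $N_v=|\mathcal H(Q)|$ if its split belongs to $\mathcal H(Q)$, and $N_v=|\mathcal H|$ otherwise. Define

$$K(f)=\sum_{\text{leaves}}\log(4n+2)+\sum_{\text{internal }v}\log(4N_v),$$

$$\hat\tau_{lift}\in\arg\min_f\Big\{\sum_{i\in\mathcal R}(\widetilde Y_i-f(X_i))^2+32K(f)\Big\}.\tag{4}$$

**Comment** The observational outcomes enter (4) only through the penalty. They propose splits and never supply an effect size. If a true split is missing from the lists, the trial can still select it at the ordinary price.

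## 4 Theoretical guarantee

**Assumption 2.** *(i) $P$ is the law of $Z+\sigma\xi$, where $Z$ is log-concave, $\xi\sim N(0,I_p)$ is independent of $Z$, and $\sigma\in(0,1]$. Moreover, $\int(w^\top x)^2dP\le1$ for all unit vectors $w$. (ii) $dP_1/dP\le\kappa$.*

Examples include well-conditioned Gaussian covariates and a uniform law on a cube blurred by Gaussian noise. The supremum in $\mathcal E_\gamma$ is taken under Assumptions 1–2.

**Theorem 1** (Risk of LIFT). *There is a constant $C$, depending only on $(\alpha,\sigma,\kappa)$, such that for $2\le J\le n$ and $1/n\le\gamma\le1/8$,*

$$\mathcal E_\gamma(\hat\tau_{lift})\le C\,\frac{J\log n}{n}+C(\log n)^{12}\min\Big\{\epsilon_n,\frac{\sqrt{\epsilon_n\epsilon_m}}\gamma\Big\}.\tag{5}$$

**Theorem 2** (Lower bound). *There are universal constants $c,C_0>0$ with the following property. Let $p\ge3$, $2\le J\le n$ and $0\le\gamma\le1/8$, and suppose that $s\ge2$ or $J\ge C_0\log n$. Then every estimator based on the full records $(X,D,Y,S)$ satisfies*

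$$\mathcal E_\gamma(\hat\tau)\ge c\,\frac Jn+c\min\Big\{\epsilon_n,\frac{\sqrt{\epsilon_n\epsilon_m}}\gamma\Big\},\tag{6}$$

*where the minimum is $\epsilon_n$ if $\gamma=0$. This holds already for standard Gaussian covariates.*

Consider oblique trees with $J$ and $\gamma$ fixed and $m\ge\max(n,p)$. Up to logarithms, the optimal error is

$$\frac1n+\frac p{\sqrt{nm}}\quad\text{if }n\ge p,\qquad\qquad \frac1n+\sqrt{\frac pm}\quad\text{if }n\le p.$$

In the first regime, the two studies find the splits as well as a trial of size $\sqrt{nm}$ would. In the second, the trial alone has an error of constant order. Yet LIFT is consistent however slowly $n$ grows relative to $p$, provided that $m/(p\log^{24}n)\to\infty$. Taking $\gamma=0$ in (6) shows why worst-case theory misses this gain.

Theorem 1 follows from a bound for each fixed pair $(\tau,b)$. For a convex set $Q$ with $P(Q)>0$, define the norm

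$$\|\beta\|_Q=\min_t\mathbb E_P\big(|\beta^\top X-t|\ \big|\ X\in Q\big).$$

Call an internal node $v$ of the true tree *large* if its cell satisfies $P(Q_v)\ge\mu:=n^{-1}+\zeta$. By regularity its depth $k$ is at most $L$. Up to null sets, write $Q_v=\{h_1>0,\dots,h_k>0\}$ using the ancestral splits, and write one child as $Q_v^+=Q_v\cap\{u>0\}$. Scale these affine functions so that $\|\nabla u\|_{Q_v}=1$ and $\|\nabla h_i\|_{Q_v}=\ell^2$. For each power of two $r\in[n^{-2},\ell^{-5}]$, put

$$T_{v,r}=\psi(u/r)\prod_{i=1}^k\Phi(h_i-\sqrt\ell).$$

The scale $r$ is *visible* if

$$|\mathbb E_P(gT_{v,r})|\ge\ell\big\{\sqrt{rP(Q_v)\zeta}+\zeta+n^{-3}\big\},\tag{7}$$

and *hidden* otherwise. Define

$$M_v=\min\{P(Q_v),d\ell/n\},\qquad \mathrm{cost}_v=\min\Big\{M_v,\ \min_{r\text{ visible}}\ell^5rP(Q_v)\Big\}.$$

The three terms correspond to abandoning the node, learning its split from the trial, and reading its split from a list.

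**Proposition 1** (Bound at a fixed parameter). *Under Assumptions 1–2, for every $\alpha$-regular tree $\tau$ with at most $J$ leaves and every bias $b$,*

$$\mathbb E\|\hat\tau_{lift}-\tau\|^2\le C\min\Big\{\ell\epsilon_n,\ \ \frac{J\log n}n+J\zeta+\sum_{v\text{ large}}\mathrm{cost}_v\Big\},$$

*where $C$ depends only on $(\alpha,\sigma,\kappa)$.*

The first term shows that LIFT retains the trial-only rate, up to a logarithm, even under exact cancellation.

**Comment** Linear effects admit no such gain. Take $X\sim N(0,I_p)$, unit Gaussian noise, $\tau(x)=\theta^\top x$ and $b(x)=\vartheta^\top x$, with $\theta$ and $\vartheta$ independent $N(0,I_p/p)$. Even if $g$ is known exactly, $\theta$ has conditional covariance $I_p/(2p)$. The Bayes risk is then $\mathbb E\,\mathrm{tr}(2pI_p+\sum_{i\in\mathcal R}X_iX_i^\top)^{-1}\ge p/(2p+n)$, by Jensen's inequality. An oblique split also has about $p$ parameters. The difference is that a sum of linear functions conceals its terms, while a sum of jumps does not.

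## 5 Discussion

Confounded data can carry out the segmentation step of HTE estimation with no model for the bias and no requirement that the bias be small. This supports the aim of FAST in the regime where shrinkage weights vanish. The remaining obstacle is near-cancellation of a true jump by the bias, and its probability produces the geometric mean in (5) and (6).

The results are statistical. LIFT uses exhaustive search, we report no experiments, and the logarithmic factors are not optimized. The propensity scores given the observed covariates are taken as known. If treatment choice reacts to the perturbation $\delta$, Proposition 1 still holds, but the averaging in Theorem 1 needs a separate argument. Efficient algorithms and discrete covariates are natural next problems.

# APPENDIX

In Appendices A and B, $c$ and $C$ denote positive constants depending only on $(\alpha,\sigma,\kappa)$. The loss is at most 4, so we may assume that $n$ exceeds such a constant. Note that $e^{-\ell/8}=n^{-8}$ and $L\le C\ell$.

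## A Proof of Proposition 1

**Step 1 (A good event).** We claim that, with probability at least $1-1/n$, the observational sample has the following two properties.

(E1) For every probe $T$, with $V=\mathbb E_PT^2$,

$$|\widehat T-\mathbb E_P(gT)|\le\tfrac14(\sqrt{V\zeta}+\zeta),\qquad|\widehat V-V|\le\tfrac12(V+\zeta).$$

(E2) For every candidate cell $Q$ with $P(Q)\ge\mu/2$, and every $\beta$ in the span of two slopes from $\mathcal A$,

$$\tfrac12\|\beta\|_Q\le\widehat N_Q(\beta)\le2\|\beta\|_Q.$$

For one probe, Bernstein's inequality bounds the failure probability of (E1) by $4e^{-cm\zeta}$.

For (E2), fix a cell and two slopes. Except with probability $e^{-cm\zeta}$, the cell contains at least $m\zeta/4$ observations. Given their number, these are i.i.d. from the log-concave law $P(\cdot\mid Q)$. The affine functions with slope in the given span form a space of dimension at most three. Take a $1/10$-net of its unit sphere in $L^1(P(\cdot\mid Q))$. By Lemma 1(i) and Bernstein's inequality for subexponential variables, every net point has empirical $L^1$ norm in $[0.9,1.1]$, except with probability $Ce^{-cm\zeta}$. The two $L^1$ norms then agree within a factor 2 on the whole space. Minimizing over the intercept gives (E2).

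There are at most $e^{Cd\ell^2}$ probes, cells and pairs of slopes, while $m\zeta=d\ell^3$. A union bound proves the claim.

We work on this event from now on. By (E1),

$$|\mathbb E_P(gT)|\ge3(\sqrt{V\zeta}+\zeta+n^{-3})\ \Longrightarrow\ T\text{ is flagged}\ \Longrightarrow\ |\mathbb E_P(gT)|\ge n^{-3}.\tag{8}$$

**Step 2 (The lists are short).** Let $Q$ be a candidate cell with $P(Q)\ge\mu/2$. We show that $|\mathcal H(Q)|\le n^{10}$.

Let $T'$ and $T$ be two probes kept for $Q$, in that order, with slopes $\beta'$ and $\beta$. Let $F$ be the product of all their gate factors. It has at most $2L$ factors $\Phi(z)$, and each satisfies $\|\nabla z\|_Q\le2\ell^3$ by (E2).

Fix $\omega\in\mathbb R^p$. By duality there is a vector $y$ such that $\omega^\top y=\ell^{-3}\|\omega\|_Q$ and $|\nu^\top y|\le\ell^{-3}\|\nu\|_Q$ for all $\nu\in\mathbb R^p$. Taking $\nu=y$ and using Lemma 2(ii) gives $|y|\le2\ell^{-2}$.

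The identity $\Phi(t+it')=\int_{-\infty}^t\Phi'(q+it')\,dq$ gives $|\Phi(t+it')|\le e^{t'^2/2}$. Hence $G(x)=e^{i\omega^\top x}F(x)$ is entire, and it is bounded wherever the imaginary part of $x$ is bounded. Write $X=Z+\sigma\xi$ and shift the contour of the Gaussian integral in $\xi$ by $iy/\sigma$. This gives

$$\mathbb E_PG(X)=\mathbb E\Big[G(X+iy)\exp\Big(-\frac{iy^\top\xi}\sigma+\frac{|y|^2}{2\sigma^2}\Big)\Big].$$

Each gate has $|\nabla z^\top y|\le2$, so

$$\big|\mathbb E_P\{e^{i\omega^\top X}F(X)\}\big|\le\exp(-\ell^{-3}\|\omega\|_Q+4L+1).\tag{9}$$

Next, $\psi(t)=\mathbb E\sin(\Omega t)$ for $\Omega\sim N(\ell,\ell)$. Use independent copies $\Omega,\Omega'$ for the two probes. Given these copies, the product-to-sum formula bounds the contribution to $|\mathbb E_P(TT')|$ by the average of the left side of (9) over $\omega=\Omega\beta\pm\Omega'\beta'$.

We have $\Omega\ge\ell/2$ except with probability $n^{-8}$. In that case (3) and (E2) give $\|\omega\|_Q\ge\ell^5/4$, and (9) is at most $n^{-8}$. Therefore

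$$|\mathbb E_P(TT')|\le2n^{-8}.$$

Suppose that $T_1,\dots,T_N$ are kept, and give $T_i$ the sign of $\mathbb E_P(gT_i)$. By (8), $|g|\le1$ and the Cauchy–Schwarz inequality,

$$N^2n^{-6}\le\mathbb E_P\Big(\sum_i\pm T_i\Big)^2\le N+2N^2n^{-8}.$$

Thus $N\le2n^6$, and $|\mathcal H(Q)|\le N(4\ell n^3+1)\le n^{10}$.

**Step 3 (A visible split is listed).** Let $v$ be large and let $r$ be visible. Write $Q=Q_v$, and let $\widehat Q$ be any candidate cell with

$$P(Q\triangle\widehat Q)\le P(Q)/3.\tag{10}$$

We show that some split in $\mathcal H(\widehat Q)$, with its sides suitably labelled, disagrees with $\{u>0\}$ on a subset of $Q$ of mass at most

$$C\ell^5rP(Q)+n^{-2}.\tag{11}$$

The split of $v$ and those of its ancestors have mass at least $\alpha/n$ on each side. By Lemma 2(i), these hyperplanes lie within distance $\ell$ of the origin. Lemma 2(ii) then shows that $u/r$ and all $h_i-\sqrt\ell$ have coefficient norm at most $n^4$. Round them to $\mathcal A$, and call the resulting probe $T$. Since $|\psi'|\le2\ell$ and $|\Phi'|\le1$,

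$$\mathbb E_P|T-T_{v,r}|\le2(2\ell+L)n^{-4}\le n^{-3}.$$

Lemma 3 therefore gives $\mathbb E_PT^2\le CrP(Q)+2n^{-3}$. By (7) and (8), $T$ is flagged.

Condition (10) implies $P(\widehat Q)\ge\mu/2$. By Lemma 2(iii), it also makes $\|\cdot\|_Q$ and $\|\cdot\|_{\widehat Q}$ equivalent. By (E2), the gates of $T$ satisfy $\widehat N_{\widehat Q}(\nabla z_i)\le C\ell^2\le\ell^3$. Hence $T$ is either kept for $\widehat Q$ or rejected by (3). In both cases, some kept slope $\beta'$ and some real $t$ satisfy

$$\|\nabla u/r-t\beta'\|_Q\le C\ell^4.$$

There is thus an affine $u'$ with slope $rt\beta'$ and $\mathbb E_P(|u-u'|\mid Q)\le C\ell^4r$. Applying Lemma 1 under $P(\cdot\mid Q)$, the conditional probability that $u$ and $u'$ have different signs is at most

$$P(|u|\le C\ell^5r\mid Q)+P(|u-u'|>C\ell^5r\mid Q)\le2C\ell^5r+n^{-8}.$$

Round the threshold of $\{u'>0\}$ to the grid defining $\mathcal H$. Use an endpoint of the grid if the threshold is out of range or $t=0$. By Lemma 2(i), this changes a set of mass $O(n^{-3})$. This proves (11).

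**Step 4 (A comparison tree).** We build a tree $f$ by following the true tree from its root. Let $\widehat Q_v$ be the cell of $f$ that corresponds to the true node $v$.

At a true leaf, we assign the nearest permitted value. At an internal node, we stop and assign the value 0 if $v$ is not large, if (10) fails for $(Q_v,\widehat Q_v)$, or if $\mathrm{cost}_v=P(Q_v)$. Otherwise we split in one of two ways.

- If $\mathrm{cost}_v$ is attained at a visible scale, we use the listed split from Step 3. By Step 2, its penalty is $O(\log n)$.
- If not, $\mathrm{cost}_v=d\ell/n$, and we use the split from Lemma 2(iv). Its penalty is at most $Cd\ell=Cn\,\mathrm{cost}_v$.

Let $B$ be the set of points that lie in $Q_v$, for some node $v$ that we split, and are routed differently there by the true and the new split. Then

$$P(B)\le C\sum_{v\text{ large}}\mathrm{cost}_v+Jn^{-2}.$$

Outside $B$, the two routings agree down to the terminal nodes of $f$. Over these terminal nodes, the cells $Q_v$ form a partition, and so do the cells $\widehat Q_v$. Consequently

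$$\sum_{v\text{ terminal}}P(Q_v\triangle\widehat Q_v)\le2P(B).$$

The nodes stopped because (10) fails therefore have total mass at most $6P(B)$. Those stopped because they are not large have total mass at most $J\mu$. The remaining stopped nodes have total mass at most $\sum_v\mathrm{cost}_v$. Since $P_1\le\kappa P$,

$$\|f-\tau\|^2+\frac{K(f)}n\le C\Big\{\frac{J\log n}n+J\zeta+\sum_{v\text{ large}}\mathrm{cost}_v\Big\}.$$

Lemma 4 gives the second bound of the proposition, as the complement of the good event contributes at most $4/n$.

For the first bound, replace every true split using Lemma 2(iv), and round the leaf values. For every observational sample, the resulting tree has $\|f-\tau\|^2\le CJn^{-2}$ and $K(f)\le CJd\ell$. Lemma 4 and the bound 4 on the loss complete the proof. ∎

## B Proof of Theorem 1

If $m<\max(n,Jd)$, then $\epsilon_m\ge\epsilon_n$ and the first bound of Proposition 1 suffices. So assume $m\ge\max(n,Jd)$. Then $J\zeta=\ell^3\epsilon_m$ and $\epsilon_m\le\epsilon_n$.

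Fix the adversary's choices. The set of large nodes and the functions $T_{v,r}$ do not depend on $\delta$. Let $J_v$ be the number of leaves below $v$.

**Step 1 (A scale is rarely hidden).** By (1),

$$\mathbb E_P(gT_{v,r})=c_*+\sum_jc_j\delta_j,\qquad c_j=\mathbb E_P(T_{v,r}\mathrm I_{Q_j}),$$

where $c_*$ does not depend on $\delta$. The bias enters only through $c_*$.

By Lemma 3, the $c_j$ of the leaves inside $Q_v^+$ sum to at least $crP(Q_v)/\ell$. The log-concave variable $\sum_jc_j\delta_j$ therefore has standard deviation at least $c\gamma rP(Q_v)/(\ell\sqrt{J_v})$. Lemma 1(ii) and (7) yield

$$\mathbb P_\delta(r\text{ is hidden})\le\frac{C\ell^2\sqrt{J_v}}{\gamma\,rP(Q_v)}\big\{\sqrt{rP(Q_v)\zeta}+\zeta+n^{-3}\big\}.\tag{12}$$

**Step 2 (Summing over scales).** Put $q_r=\ell^5rP(Q_v)$. We claim that

$$\mathrm{cost}_v\le2\ell^5n^{-2}+2\sum_{r:\,q_r\le M_v}q_r\,\mathrm I\{r\text{ is hidden}\}.$$

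If $\mathrm{cost}_v\le q_r$ at the smallest scale, the first term suffices. Otherwise take the largest $r$ with $q_r<\mathrm{cost}_v$. This scale is hidden and has $q_r\le M_v$. Also $2q_r\ge\mathrm{cost}_v$. This follows from maximality, unless $r$ is the largest scale, in which case $2q_r>P(Q_v)$. The claim follows.

There are at most $\ell$ scales, so (12) gives

$$\mathbb E_\delta\,\mathrm{cost}_v\le2\ell^5n^{-2}+\frac{C\ell^8}\gamma\sqrt{J_v}\,\big\{\sqrt{M_v\zeta}+\zeta+n^{-3}\big\}.$$

**Step 3 (Summing over nodes).** Nodes of the same depth have disjoint cells. Over one depth,

$$\sum_vJ_v\le J,\qquad\sum_vM_v\le\min(1,Jd\ell/n)\le\ell\epsilon_n.$$

Large nodes occupy at most $L+1$ depths. By the Cauchy–Schwarz inequality and $\gamma\ge1/n$,

$$\sum_{v\text{ large}}\mathbb E_\delta\,\mathrm{cost}_v\le\frac{2J\ell^5}{n^2}+\frac{C\ell^9}\gamma\big\{\sqrt{\ell\epsilon_nJ\zeta}+J\zeta+Jn^{-3}\big\}\le\frac{CJ}n+\frac{C\ell^{12}}\gamma\sqrt{\epsilon_n\epsilon_m}.$$

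Averaging each bound of Proposition 1 over $\delta$ proves (5). ∎

## C Proof of Theorem 2

Constants in this section are universal. Take $P=P_1=N(0,I_p)$.

**Step 1 (The causal model).** In both samples, let $\widetilde Y\in\{-1,1\}$ have the required conditional mean. Let $D$ be a fair coin independent of $(X,\widetilde Y)$, and put $Y=(2D-1)\widetilde Y/2$. The full records then carry the same information as $(X,\widetilde Y,S)$.

In the trial, these records arise from randomizing potential outcomes with conditional means $\pm\tau/2$. In the observational study, give the unobserved potential outcomes the means

$$\mathbb E(Y(1)\mid X,D=0)=\tau-g/2=-\mathbb E(Y(0)\mid X,D=1).$$

The HTE is then $\tau$ in both populations.

We always choose $b=-\sum_ja_j\mathrm I_{Q_j}$, so that $g=\sum_j\delta_j\mathrm I_{Q_j}$. Both $\tau$ and $g$ take values in $[-3/8,3/8]$. The Kullback–Leibler (KL) divergence between two laws of $\widetilde Y$ is thus at most a constant times the squared difference of their means.

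**Step 2 (Candidate splits).** Let $k$ be the largest power of two not exceeding $\max(1,J/4)$. Put $\theta=c_0\epsilon_n/J$ for a small constant $c_0$.

By the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there are unit vectors $w_1,\dots,w_N$ with $N\ge2$, $\log N\ge cd$ and pairwise distances at least $c$. They are supported on coordinates $3,\dots,p$ and have at most $\max(1,s-1)$ nonzero entries. For bounded $p$, the third coordinate vector and its negative suffice.

If $s\ge2$, cut $\mathbb R^p$ into $k$ slabs of equal mass by median splits on $x_1$. In each slab use the candidates $\{x_2+k\theta\,w_i^\top x>0\}$.

If $s=1$, first halve repeatedly along $x_1$ to isolate a region with mass in $(k\theta/2,k\theta]$. This creates $O(\log n)$ extra leaves, at most $J/2$ when $C_0$ is large. Cut the region into $k$ slabs of equal mass in the same way, and use the candidates $\{w_i^\top x>0\}$.

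Every split halves its cell, and there are at most $J$ leaves. Two Gaussian half-spaces through the origin disagree with probability equal to their angle divided by $\pi$. In both cases, therefore, two candidates in a slab disagree on a set of mass between $c\theta$ and $C\theta$.

**Step 3 (The cost of the partition).** Choose the candidates independently and uniformly across slabs. Put $a_j=\pm1/4$ on the two sides of each, and $a_j=0$ on the extra leaves.

Fix a slab, and condition on $\delta$ and on the choices in the other slabs. Let $\Delta$ be the difference of the two perturbations in this slab. Changing its candidate changes $\tau$ by at least $1/4$, and $g$ by $|\Delta|$, on a set of mass of order $\theta$. The $N$ possible effects thus have squared distances at least $c\theta$ on the slab. The laws of the data have pairwise KL divergences at most $C\theta(n+m\Delta^2)$.

If $\Delta^2\le\epsilon_m/\epsilon_n$, these divergences are at most $2Cc_0d$, which is below $(\log N)/10$ for small $c_0$. Fano's inequality, or Pinsker's inequality if $N=2$, shows that every estimator then has expected squared error at least $c\theta$ on the slab.

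Since $\Delta$ has the triangular law on $[-2\gamma,2\gamma]$,

$$\mathbb P(\Delta^2\le\epsilon_m/\epsilon_n)\ge\min\Big\{1,\frac{\sqrt{\epsilon_m/\epsilon_n}}{2\gamma}\Big\}.$$

Summing over the $k\ge J/8$ slabs gives the second term of (6).

**Step 4 (The cost of the leaf values).** Now take $k$ slabs of mass $1/k$ as the leaves. Let $a_j=\pm c_0\sqrt{k/n}$ with independent random signs. Given $\delta$, the observational data do not depend on the signs. Changing one sign changes the law of the trial by at most $Cc_0^2$ in KL divergence. By Pinsker's inequality, each slab contributes at least $c/n$ to the risk. This gives the first term of (6), and averaging the two bounds completes the proof. ∎

## D Supporting lemmas

Log-concavity is preserved by convolution, linear images, restriction to convex sets, and multiplication by log-concave functions (Prékopa, 1973). In Lemmas 2 and 3, $n$ is large as in Appendix A.

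**Lemma 1** (Log-concave variables). *Let $W$ be a real log-concave random variable.*

*(i) $\mathbb P(|W|>t\,\mathbb E|W|)\le e^{-t/8}$ for $t\ge4$.*

*(ii) If $W$ is not constant, its density is at most $1/\mathrm{sd}(W)$, and hence at most $1/\min_t\mathbb E|W-t|$.*

Part (i) is the lemma of Borell (1974), applied to the interval $[-4\mathbb E|W|,4\mathbb E|W|]$, which has probability at least $3/4$. Part (ii) is Lemma 5.5 of Lovász and Vempala (2007).

**Lemma 2** (Geometry of the covariates). *Let $w$ be a unit vector and let $Q,Q'$ be convex sets of positive mass.*

*(i) $w^\top X$ has density at most $1/\sigma$, and $P(|w^\top X|>\ell)\le n^{-8}$.*

*(ii) If $P(Q)\ge1/(2n)$, then $\sigma/(8n)\le\|w\|_Q\le2\ell$.*

*(iii) If $P(Q\triangle Q')\le P(Q)/3$, then $\|\cdot\|_Q$ and $\|\cdot\|_{Q'}$ agree within a factor 32.*

*(iv) Every $s$-sparse split differs from some member of $\mathcal H$ on a set of mass at most $n^{-2}$.*

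*Proof.* (i) Use the Gaussian component and Lemma 1(i).

(ii) Given $Q$, the density of $w^\top X$ is at most $2n/\sigma$, which gives the lower bound. By (i) and the Cauchy–Schwarz inequality, $\mathbb E_P(|w^\top X|\mid Q)\le\ell+2n\cdot n^{-4}$.

(iii) We have $P(Q\cap Q')\ge\frac12\max\{P(Q),P(Q')\}$. By Markov's inequality, an interval of length $8\|w\|_{Q'}$ contains $w^\top X$ with probability at least $3/4$ given $Q'$. It therefore does so with probability at least $1/4$ given $Q$. Lemma 1(ii) gives $1/4\le8\|w\|_{Q'}/\|w\|_Q$. The same argument applies with the sets exchanged.

(iv) Round the unit normal to within $2n^{-4}$ and the threshold to within $n^{-3}$, using an endpoint of the grid if the threshold is out of range. By (i), the disagreement has mass at most $C(\ell n^{-4}+n^{-3})\le n^{-2}$. ∎

**Lemma 3** (Response of a probe to a true split). *For every large node $v$ and every scale $r$,*

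$$\mathbb E_PT_{v,r}^2\le CrP(Q_v),\qquad\mathbb E_P(T_{v,r}\mathrm I_{Q_v^+})\ge c\,rP(Q_v)/\ell.$$

*Proof.* Write $Q=Q_v$ and $\chi=\prod_i\Phi(h_i-\sqrt\ell)$. The function $\chi$ is log-concave. It is at most $n^{-32}$ outside $Q$, and at least $1/2$ on $Q'=\{h_i\ge2\sqrt\ell\text{ for all }i\}$. By Lemma 1(ii),

$$P(Q\setminus Q'\mid Q)\le2L\sqrt\ell/\ell^2\le\alpha/4.$$

Let $\rho$ be the density of $u(X)$ under the measure $\chi\,dP/P(Q)$. It is log-concave, and its integral is at most 2.

Given $Q$, the variable $u(X)$ has density at most 1 and takes each sign with probability at least $\alpha$. Its mean absolute deviation about its median is 1. The median therefore has absolute value at most $1/\alpha$, and $\mathbb E_P(|u|\mid Q)\le2/\alpha$. By Markov's inequality,

$$P\big(Q'\cap\{\alpha/4\le u\le8/\alpha^2\}\mid Q\big)\ge\alpha-\tfrac\alpha4-\tfrac\alpha4-\tfrac\alpha4=\tfrac\alpha4.$$

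So $\rho$ has integral at least $\alpha/8$ over $[\alpha/4,8/\alpha^2]$, and likewise over the reflected interval. By log-concavity, $\rho\ge c$ on $I=[-\alpha/4,\alpha/4]$.

For any real $t$, the midpoints between $t$ and the points of $I$ form an interval of length $\alpha/4$. On it, $\rho\ge\sqrt{c\rho(t)}$. Since $\int\rho\le2$, we get $\rho\le C$ everywhere. The concave function $\log\rho$ is thus bounded on $I$, and so it is $C$-Lipschitz on $[-\alpha/8,\alpha/8]$. It follows that $|\rho(t)-\rho(0)|\le C|t|$ for all real $t$.

The first claim now follows from

$$\mathbb E_PT_{v,r}^2\le P(Q)\int\psi(t/r)^2\rho(t)\,dt\le CrP(Q).$$

For the second, put $G(t)=e^{-\ell t^2/2}$. Two integrations by parts give

$$\int_0^\infty\psi=\frac1\ell-\frac1{\ell^2}\int_0^\infty\sin(\ell t)G''(t)\,dt\ge\frac1\ell-\frac{2\sqrt\ell}{\ell^2}\ge\frac1{2\ell}.$$

Also $\int_0^\infty t|\psi(t)|\,dt\le1/\ell$. Since $r\le\ell^{-5}$,

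$$\mathbb E_P(T_{v,r}\mathrm I\{u>0\})=rP(Q)\int_0^\infty\psi(t)\rho(rt)\,dt\ge\frac{rP(Q)}\ell\Big(\frac{\rho(0)}2-Cr\Big)\ge\frac{c\,rP(Q)}\ell.$$

Restricting the expectation to $Q$ changes it by at most $n^{-32}$. This is negligible, because $rP(Q)\ge n^{-3}$. ∎

**Lemma 4** (Complexity regularization, after Barron, 1991). *Conditionally on the observational sample,*

$$\mathbb E\|\hat\tau_{lift}-\tau\|^2\le2\min_f\{\|f-\tau\|^2+32K(f)/n\}.$$

*Proof.* Grow a random tree as follows. With probability $1/2$, a node becomes a leaf with a uniformly chosen value. With probability $1/4$, it takes a uniform split from its list, and the construction is abandoned if the list is empty. With probability $1/4$, it takes a uniform split from $\mathcal H$. Each $f$ appears with probability at least $e^{-K(f)}$, so $\sum_fe^{-K(f)}\le1$.

For a trial unit, put $W_f=(\widetilde Y-f(X))^2-(\widetilde Y-\tau(X))^2$ and $e_f=\|f-\tau\|^2$. Then $|W_f|\le4$, $\mathbb EW_f=e_f$ and $\mathbb EW_f^2\le16e_f$. The inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives $\mathbb Ee^{-W_f/32}\le e^{-e_f/64}$. Therefore

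$$\mathbb E\sum_f\exp\Big\{\frac{ne_f}{64}-\frac1{32}\sum_{i\in\mathcal R}W_{f,i}-K(f)\Big\}\le1.$$

Keep only the term $\hat f=\hat\tau_{lift}$ and apply Jensen's inequality. By (4), for every $f$,

$$\mathbb Ee_{\hat f}\le\frac2n\,\mathbb E\Big\{\sum_{i\in\mathcal R}W_{\hat f,i}+32K(\hat f)\Big\}\le2\{e_f+32K(f)/n\}.\qquad∎$$
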